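# SHARP RATES FOR RECOVERING CLEAN REPRESENTATION SIMILARITY FROM NOISY REPLICAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unbiased factors do not determine how accurately clean centered kernel alignment (CKA) can be recovered from noisy features. For a fixed pool of $n$ inputs, Independent-Replica CKA is known to have mean-square error $O(n^{-1})$, with a constant that conceals the noise level and the dimension. We determine the minimax error up to absolute constants. Let $\eta$ be the noise-to-signal ratio divided by the number of replicas, let $d$ be the effective noise dimension, and put $\zeta=d\eta^2$. The optimal error is
$$\min\Big\{1,\ \frac{\gamma\eta+\gamma^2\eta^2}{n}+\frac{\zeta+\zeta^2}{n^2}\Big\},$$
where $\gamma$ measures the weight of the clean Gram diagonal. One estimator attains this rate without tuning, under finite second moments and unknown input-dependent covariances. We also solve the problem for all procedures that see only inner products within the size-$b$ minibatches of a random partition. If $\rho$ bounds the normalized squared row norms, their optimal error is
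$$\min\Big\{1,\ \frac{\eta+\eta^2}{n}+\frac{\rho^2+\zeta^2}{nb}\Big\}.$$
At a fixed noise level, consistent recovery is therefore possible exactly when $d=o(n)$ from the full pool, and exactly when $d=o(\sqrt{nb})$ from minibatches.

## 1 INTRODUCTION

CKA is a standard measure of agreement between two neural representations (Kornblith et al., 2019), and it is often computed in minibatches (Nguyen et al., 2021). Noise in the features distorts the score. Anonymous (2026) corrects this with Independent-Replica (IR) CKA, in which every HSIC factor compares Gram matrices from two independent observations. The main result there, Theorems 2–3, gives a stabilized version mean-square error $O(n^{-1})$ for the clean finite-pool score. Its hypotheses are a positive margin and a kernel moment bound, which is verified for bounded rows, bounded fourth moments, and fixed dimensions.

That guarantee leaves the limits of recovery open. It does not vanish with the noise, does not cover additional replicas, and is the same for batches of four inputs as for the whole pool. It also has no accompanying lower bound. When recovery fails under strong corruption, is the cause the estimator, the minibatches, or the data?

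We separate these causes by finding two minimax rates. Proposition 1 bounds the factor variances in any ambient dimension using second moments alone. Theorem 2 shows that IR, applied to two half-averages of the replicas on the full pool, is optimal among all estimators. Knowing the noise law would improve the worst-case error by at most a constant factor. Theorem 3 gives the price of minibatching and shows that no processing of within-batch inner products can avoid it. It also shows that the original IR estimator, once clipped, is optimal among such procedures. Upper and lower bounds match in every parameter, without logarithmic factors.

## 2 Related work

**Replicas in representational analysis.** Multiplying independent measurements to remove noise bias is an established technique (Walther et al., 2016; Diedrichsen et al., 2021). We take our observation model, target, and factor construction from Anonymous (2026). Kutlu (2026) estimates population CKA from repeated observations and assesses uncertainty by a bootstrap. For same-modality comparisons he uses the split-half numerator that we use, while his self factors average over pairs of single replicas. Building on Chun et al. (2025), Xiong et al. (2026) bound the variance of an unnormalized kernel distance when stimuli and neurons are sampled at random, allowing trial noise with finite fourth moments. Our contribution concerns the optimal error of the normalized score on a fixed pool. We claim no novelty for splitting replicas.

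**Minimax estimation of related functionals.** The closest lower bound is that of Thépaut and Verzelen (2021). They show that even Schatten norms of a $p\times q$ matrix in unit-variance white noise are estimable at the optimal rate $(pq)^{1/4}$. Their variance bound for the fourth power of the Schatten 4-norm is a white-noise analogue of Proposition 1(i), and our lower bound $\zeta^2/n^2$ uses a rank-one prior, as theirs does. Their estimator needs the noise variance, whereas our covariances are unknown and differ between rows. Kalinke and Szabó (2024) and Cribeiro-Ramallo et al. (2026) prove $n^{-1/2}$ lower bounds for population HSIC. Those bounds reflect the sampling of inputs, which is absent for a fixed pool. Our testing arguments use the mixture method (Ingster and Suslina, 2003; Tsybakov, 2009).

**Block statistics.** The loss from blocking has been calculated for particular kernel statistics on i.i.d. data (Zaremba et al., 2013; Ramdas et al., 2015; Zhang et al., 2016). Szabó et al. (2023) prove lower bounds for combining one real-valued test statistic per study in a normal means model. Theorem 3 allows arbitrary joint processing of all within-batch Gram matrices, including their diagonals and their cross-replica versions.

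## 3 Observations, classes, and estimators

The clean matrices $X,Y$ have fixed rows $x_i,y_i$, $i\in[n]$, of arbitrary finite dimensions, and $n\ge4$. We observe $m\ge2$ i.i.d. replicas $(X+E^{(s)},Y+F^{(s)})$. The joint noise rows are centered, square integrable, and independent across inputs. Their laws may depend on $i$ and on the pool, and dependence within a joint row is unrestricted. The marginal row covariances are $\Sigma_{A,i}$ and $\Sigma_{B,i}$.

Write $A=XX^\top$, $B=YY^\top$, and $H=I-\mathbf 1\mathbf 1^\top/n$. Unmarked norms and inner products are Euclidean or Frobenius. The constants $c,C>0$, and those implicit in $\asymp$, are absolute.

Let $\mathcal U$ be the orthogonal projection of symmetric $b\times b$ matrices onto the subspace $\mathcal V$ with zero diagonal and zero row sums. This is U-centering (Székely and Rizzo, 2014). It annihilates diagonal matrices and matrices $a\mathbf 1^\top+\mathbf 1a^\top$. With $r_i^P=\sum_{j\ne i}P_{ij}$ and $s_P=\sum_ir_i^P$,
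$$\langle\mathcal UP,\mathcal UQ\rangle=\sum_{i\ne j}P_{ij}Q_{ij}-\frac{2}{b-2}\sum_ir_i^Pr_i^Q+\frac{s_Ps_Q}{(b-1)(b-2)}.\tag{1}$$
The statistic of Song et al. (2012) is $h_1(P,Q)=\langle\mathcal UP,\mathcal UQ\rangle/[b(b-3)]$. The clean factors and the target are
$$\Xi_N=h_1(A,B),\quad \Xi_A=h_1(A,A),\quad \Xi_B=h_1(B,B),\qquad R_0=\frac{\Xi_N}{\sqrt{\Xi_A\Xi_B}}.$$

**Parameter classes.** Assume that the signal scales $\mu_A=\|\mathcal UA\|/n$ and $\mu_B=\|\mathcal UB\|/n$ are positive. For $\kappa>0$ and an integer $d\ge1$, consider the following conditions, each imposed on both models:
$$\max_i\|\Sigma_{A,i}\|_{\rm op}\le\kappa\mu_A,\qquad \max_i\|\Sigma_{A,i}\|\le\kappa\sqrt d\,\mu_A,\tag{N}$$
$$\|HAH\|\le\gamma\|\mathcal UA\|,\tag{D}$$
$$\max_i\|x_i-\bar x\|^2\le\rho\mu_A.\tag{R}$$
The class $\mathcal P(\kappa,d,\gamma)$ consists of all pools and noise laws satisfying (N) and (D). Every instance of the model with positive signal scales belongs to some such class. The class $\mathcal Q(\kappa,d,\rho)$ is defined by (N) and (R).

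For a centered pool $r_i^A=-A_{ii}$, so (1) gives $\|A\|^2\le\|\mathcal UA\|^2+2\sum_iA_{ii}^2$. Hence
$$\mathcal Q(\kappa,d,\rho)\subset\mathcal P(\kappa,d,2)\qquad\text{for }\rho\le\sqrt n.\tag{2}$$

**Split-half IR.** Divide the replicas into groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and average the features within each group. Let $K_A^1,K_A^2,K_B^1,K_B^2$ be the Gram matrices of these averages. Independently draw a uniform partition $\Pi$ of $[n]$ into $\beta=n/b$ batches of size $b\ge4$. Define $Z_N,Z_A,Z_B$ by averaging
$$\tfrac12\big[h_1(K_A^1,K_B^2)+h_1(K_A^2,K_B^1)\big],\qquad h_1(K_A^1,K_A^2),\qquad h_1(K_B^1,K_B^2)$$
over the batches.

If $Z_A,Z_B>0$, let $\widehat R_b$ be $Z_N/\sqrt{Z_AZ_B}$ clipped to $[-1,1]$. Otherwise set $\widehat R_b=0$. The choice $b=n$ is the full-pool estimator. For $m=2$, the factors are exactly those of Anonymous (2026). That paper's IR-PSD score, written $\widehat R_b^+$ here, is the correlation of the matrix obtained by projecting $\left(\begin{smallmatrix}Z_A&Z_N\\Z_N&Z_B\end{smallmatrix}\right)$ onto the PSD cone and adding $\lambda I$, $\lambda>0$.

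## 4 Factor variances and minimax risk

Put $\eta=\kappa/m$ and $\zeta=d\eta^2$, and define
$$r_{\rm pool}=\frac{\gamma\eta+\gamma^2\eta^2}{n}+\frac{\zeta+\zeta^2}{n^2},\qquad r_{\rm batch}=\frac{\eta+\eta^2}{n}+\frac{\rho^2+\zeta^2}{nb}.$$
The total relative variance of the factors is
$$V_b=\frac{\operatorname{Var}Z_N}{\Xi_A\Xi_B}+\frac{\operatorname{Var}Z_A}{\Xi_A^2}+\frac{\operatorname{Var}Z_B}{\Xi_B^2}.$$

**Proposition 1 (Variances and normalized error).** *The factors satisfy $\mathbb EZ_q=\Xi_q$ for $q\in\{N,A,B\}$. Moreover:*

*(i) On $\mathcal P(\kappa,d,\gamma)$, $V_n\le Cr_{\rm pool}$.*

*(ii) On $\mathcal Q(\kappa,d,\rho)$ with $1\le\rho\le\sqrt n$, $V_b\le Cr_{\rm batch}$ for every divisor $b\ge4$ of $n$.*

*(iii) In all cases,*
$$\mathbb E(\widehat R_b-R_0)^2\le16V_b,\qquad \mathbb E(\widehat R_b^+-R_0)^2\le32V_b+\frac{8\lambda^2}{\min(\Xi_A,\Xi_B)^2}.$$

Appendix A contains the proof. With bounded rows, bounded noise second moments, and a fixed margin, the parameters $\kappa,d,\rho$ can be taken constant. Proposition 1 then recovers the earlier $O(n^{-1})$ bound for random partitions and $\lambda=O(n^{-1/2})$.

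### 4.1 Recovery from the full pool

**Theorem 2 (Minimax risk).** *There is an absolute $n_0$ such that, for all $n\ge n_0$, $m\ge2$, $\kappa>0$, $d\ge1$, and $\gamma\ge2$,*
$$\inf_{\widehat R}\ \sup_{\mathcal P(\kappa,d,\gamma)}\mathbb E(\widehat R-R_0)^2\asymp\min\{1,r_{\rm pool}\}.$$
*The infimum is over all estimators, and $\widehat R_n$ attains the rate. The lower bound holds even when $Y$ is noiseless and the noise on $X$ is Gaussian with known covariance. The same conclusions hold on $\mathcal Q(\kappa,d,\rho)$ for $3\le\rho\le\sqrt n$, with $\gamma=2$ in $r_{\rm pool}$.*

The lower bound is proved in Appendix B. The rate can be much smaller than $n^{-1}$. Consider $d\le n$ bounded features with $\mu_A,\mu_B$ of order $\sqrt d$, under inverted dropout at a fixed rate. Then $\kappa=O(d^{-1/2})$ and $\gamma,\zeta=O(1)$, so two replicas give error $O(1/(n\sqrt d))$.

The way additional replicas are used also matters. Averaging the two-replica self factor over all pairs of replicas can have relative variance at least $m^2\zeta^2/n^2$ (Appendix A.2). Averaging features within halves removes the factor $m^2$.

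### 4.2 Recovery from minibatches

Call an estimator *batch-local* if it depends only on $\Pi$ and on the labeled inner products
$$\langle\widetilde x_i^{(s)},\widetilde x_j^{(t)}\rangle,\qquad \langle\widetilde y_i^{(s)},\widetilde y_j^{(t)}\rangle$$
of observed rows, for $s,t\in[m]$ and $i,j$ in a common batch, including $i=j$. This class contains $\widehat R_b$ and all eight estimators compared by Anonymous (2026), when run on one partition.

**Theorem 3 (Minimax risk of batch-local estimators).** *There is an absolute $\rho_0$ such that the following holds. Let $m\ge2$, $\kappa>0$, $d\ge2$, and $\rho_0\le\rho\le\sqrt n$, and let $b$ divide $n$ with $4\le b\le n/2$. Then*
$$\inf_{\widehat R\ \text{batch-local}}\ \sup_{\mathcal Q(\kappa,d,\rho)}\mathbb E(\widehat R-R_0)^2\asymp\min\{1,r_{\rm batch}\},$$
*and $\widehat R_b$ attains the rate.*

The lower bound is proved in Appendix C. Both theorems apply to $\mathcal Q$, so their difference measures the information in the omitted inner products. Table 1 records the resulting thresholds.

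Table 1: Necessary and sufficient conditions on $\mathcal Q(\kappa,d,\rho)$ as $n\to\infty$, for fixed $\eta>0$ and $\rho\ge\rho_0$.

| Available data | Uniform consistency | Mean-square error $O(n^{-1})$ |
|---|---|---|
| Full pool | $d=o(n)$ | $d=O(\sqrt n)$ |
| Minibatches, $b\le n/2$ | $d=o(\sqrt{nb})$ | $d=O(\sqrt b)$ |

Limited memory does not force this loss. By (1), the full-pool factors can be accumulated from $b\times b$ tiles of the Gram matrices, storing only row sums and running totals. The cost is $n/b$ times as many inner products.

## 5 Conclusion

We determined the optimal mean-square error for clean finite-pool CKA, both from all observations and from within-batch inner products. Split-half IR attains both rates without knowing the class parameters. The rates are worst-case statements up to constants, for linear CKA under mean-preserving noise. Theorem 3 concerns one partition; overlapping partitions reveal more, and its lower bound does not cover them. We have not revisited the fresh-noise sampling scheme or the exponential tail bounds of Anonymous (2026).

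## REPRODUCIBILITY STATEMENT

The results are theoretical. The appendices contain the proofs and state the published results on which they rely.

## REFERENCES

Anonymous. Recovering clean representation similarity with independent replicas. Submission to ICLR 2027, 2026.

D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22:581–586, 1951.

C. Chun, A. Canatar, S. Chung, and D. D. Lee. Estimating neural representation alignment from sparsely sampled inputs and features. arXiv:2502.15104, 2025.

J. Cribeiro-Ramallo, F. Kalinke, and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 57:159–179, 1981.

J. Diedrichsen, E. Berlot, M. Mur, H. H. Schütt, M. Shahbazi, and N. Kriegeskorte. Comparing representational geometries using whitened unbiased-distance-matrix similarity. *Neurons, Behavior, Data Analysis, and Theory*, 5(3), 2021.

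Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

F. Kalinke and Z. Szabó. The minimax rate of HSIC estimation for translation-invariant kernels. arXiv:2403.07735, 2024.

S. Kornblith, M. Norouzi, H. Lee, and G. Hinton. Similarity of neural network representations revisited. *ICML*, 2019.

F. Kutlu. Platonic representations under lossy observations: Reliability-corrected estimation of cross-modal alignment. arXiv:2611.37526, 2026.

T. Nguyen, M. Raghu, and S. Kornblith. Do wide and deep networks learn the same things? *ICLR*, 2021.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755, 2008.

A. Ramdas, S. J. Reddi, B. Póczos, A. Singh, and L. Wasserman. Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655, 2015.

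L. Song, A. Smola, A. Gretton, J. Bedo, and K. Borgwardt. Feature selection via dependence maximization. *JMLR*, 13:1393–1434, 2012.

B. Szabó, A. van der Vaart, L. Vuursteen, and H. van Zanten. Optimal testing using combined test statistics across independent studies. arXiv:2310.19541, 2023.

G. J. Székely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 42:2382–2412, 2014.

S. Thépaut and N. Verzelen. Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551, 2021.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. Walther, H. Nili, N. Ejaz, A. Alink, N. Kriegeskorte, and J. Diedrichsen. Reliability of dissimilarity measures for multi-voxel pattern analysis. *NeuroImage*, 137:188–200, 2016.

S. Xiong, S. E. Harvey, J. A. Zavatone-Veth, and A. H. Williams. Centered kernel distance: Dimension-free error bounds for comparing neural representations. arXiv:2611.33447, 2026.

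W. Zaremba, A. Gretton, and M. Blaschko. B-tests: Low variance kernel two-sample tests. arXiv:1307.1954, 2013.

Q. Zhang, S. Filippi, A. Gretton, and D. Sejdinovic. Large-scale kernel methods for independence testing. arXiv:1606.07892, 2016.

## A FACTOR VARIANCES: PROOF OF PROPOSITION 1

Translating a model's rows leaves all U-centered Grams unchanged. Rescaling a model together with its noise leaves $V_b$ and the classes unchanged. In A.1–A.3 we therefore assume $\bar x=\bar y=0$ and $\mu_A=\mu_B=1$, which gives $\Xi_A,\Xi_B\ge1$. Each half contains at least $m/3$ replicas, so its averaged noise rows $e_i$ have covariances $\Lambda_i$ with
$$\|\Lambda_i\|_{\rm op}\le3\eta,\qquad\|\Lambda_i\|^2\le9\zeta.$$

### A.1 The covariance of a noisy Gram matrix

Fix a batch of size $b$, and restrict all matrices in this subsection to it. For one half, put $\Delta_A=\mathcal U(K_A-A)$. The matrix $\mathbb EK_A-A$ is diagonal, so $\mathbb E\Delta_A=0$. Let $\mathcal C_A$ be the covariance operator of $\Delta_A$ on $\mathcal V$. Let $T_j$ be $X\Lambda_jX^\top$ with row and column $j$ set to zero.

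**Lemma A1.** *We have*
$$\|\mathcal C_A\|_{\rm op}\le12\eta\|A\|_{\rm op}+18\zeta,\qquad \|\mathcal C_A\|_{\rm HS}^2\le32\sum_j\|T_j\|^2+648\,b^2\zeta^2.$$

*Proof.* For $Q\in\mathcal V$ with columns $Q_j$,
$$\langle\Delta_A,Q\rangle=2\sum_je_j^\top X^\top Q_j+2\sum_{i<j}Q_{ij}e_i^\top e_j.$$
By row independence and centering, the summands are square integrable and pairwise uncorrelated. Since $Q_{jj}=0$,
$$\begin{aligned}\langle Q,\mathcal C_AQ\rangle&=4\sum_jQ_j^\top T_jQ_j+2\sum_{i\ne j}Q_{ij}^2\langle\Lambda_i,\Lambda_j\rangle\\&\le\sum_jQ_j^\top(4T_j+18\zeta I)Q_j.\end{aligned}\tag{3}$$
Thus $\mathcal C_A$ is dominated by the compression to $\mathcal V$ of the block-diagonal operator $\bigoplus_j(4T_j+18\zeta I)$. Both norms are monotone on PSD operators, and neither increases under compression. The claims follow, using $0\preceq X\Lambda_jX^\top\preceq3\eta A$ for the first. □

Take $\Delta_A$ and $\Delta_B$ from opposite halves. Then
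$$\langle\mathcal UK_A^1,\mathcal UK_B^2\rangle-\langle\mathcal UA,\mathcal UB\rangle=\langle\Delta_A,\mathcal UB\rangle+\langle\mathcal UA,\Delta_B\rangle+\langle\Delta_A,\Delta_B\rangle.$$
Independence of the halves makes the three terms centered and uncorrelated. The last has variance $\operatorname{tr}(\mathcal C_A\mathcal C_B)$. The total variance is therefore at most
$$\|\mathcal C_A\|_{\rm op}\|\mathcal UB\|^2+\|\mathcal C_B\|_{\rm op}\|\mathcal UA\|^2+\|\mathcal C_A\|_{\rm HS}\|\mathcal C_B\|_{\rm HS}.\tag{4}$$
Using the same model twice covers the self factors. Any common variance bound for the two numerator pairings also bounds the variance of their average.

### A.2 The full pool

For $b=n$, condition (D) gives $\|A\|_{\rm op}\le\|A\|\le\gamma n$ and $\|T_j\|\le3\gamma\eta n$. By Lemma A1, (4) is at most
$$24\gamma\eta n^3+36\zeta n^2+288\gamma^2\eta^2n^3+648\zeta^2n^2.$$
Dividing by $\|\mathcal UA\|^2\|\mathcal UB\|^2=n^4$ proves (i).

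For the comparison in Section 4.1, take $\Sigma_{A,i}=\kappa I_d$. The equality in (3), applied to a single replica, gives $\mathcal C_A\succeq2\kappa^2d\,I$ on $\mathcal V$, which has dimension $n(n-3)/2$. The products $\langle\Delta_A^{(s)},\Delta_A^{(t)}\rangle$, $s<t$, are uncorrelated with each other and with the linear terms. The all-pairs self factor thus has relative variance at least $\binom m2^{-1}\operatorname{tr}(\mathcal C_A^2)/n^4\ge m^2\zeta^2/n^2$.

### A.3 Random partitions

For a function $h$ on subsets of a fixed size, let $\bar h(S)$ be its average over such subsets of $S$. Let $\overline{h^2}$ be its mean square over the whole ground set. The next lemma gains a factor $b$ over the corresponding bound in Anonymous (2026, Theorem A5).

**Lemma A2.** *If $h$ is defined on four-element subsets of $[n]$, and $\mathcal B_1,\dots,\mathcal B_\beta$ is a uniform partition into batches of size $b$, then*
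$$\operatorname{Var}\Big(\beta^{-1}\sum_r\bar h(\mathcal B_r)\Big)\le\frac{C\,\overline{h^2}}{nb}.$$

*Proof.* The random-transposition walk on permutations of $N$ objects has spectral gap $2/(N-1)$ (Diaconis and Shahshahani, 1981). Equivalently, if $\pi$ is uniform and $\pi'$ swaps two distinct uniformly chosen positions, then
$$\operatorname{Var}f(\pi)\le\frac{N-1}{4}\,\mathbb E\big(f(\pi)-f(\pi')\big)^2.\tag{5}$$

First let $\phi$ be a function on triples, and let $S$ consist of the first $l\ge3$ objects. A swap changes $S$ with probability at most $2l/(N-1)$. When it does, $\bar\phi(S)$ changes by $3/l$ times an average of differences of two values of $\phi$, each taken at a uniformly distributed triple. Hence (5) gives $\operatorname{Var}\bar\phi(S)\le18\,\overline{\phi^2}/l$.

Now apply (5) to the partition average. A swap within a batch has no effect. Suppose that it exchanges inputs $i,j$ from different batches, whose other members form sets $S,S'$. The change is
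$$\frac4n\big(\bar\phi(S)-\bar\phi(S')\big),\qquad \phi(T)=h(T\cup\{j\})-h(T\cup\{i\}).$$
Given $i,j$, each of $S,S'$ is a uniform $(b-1)$-subset of $[n]\setminus\{i,j\}$. The two averages therefore have equal conditional means, and their difference has conditional mean square at most $72\,\overline{\phi^2}/(b-1)$. Finally, $\mathbb E\,\overline{\phi^2}\le4\,\overline{h^2}$. Substitution in (5) proves the lemma. □

*Proof of unbiasedness and (ii).* By A.1, $\mathbb E[Z_N\mid\Pi]$ is the average of the clean batch factors. By Song et al. (2012, Theorem 3), the clean factor on a batch $\mathcal B$ is $\bar h(\mathcal B)$, where $h$ averages
$$A_{ij}(B_{ij}-2B_{ik}+B_{kl})$$
over the orderings $(i,j,k,l)$ of a four-element set. Averaging over $\Pi$ gives $\mathbb EZ_N=\Xi_N$, and likewise for the self factors.

**Step 1: partition variance.** Conditions (R) and (2) give
$$\|A\|\le2n,\qquad|A_{ij}|\le\rho,\qquad\sum_jA_{ij}^2=x_i^\top X^\top Xx_i\le2n\rho,$$
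and the same bounds for $B$. Thus $\overline{h^2}\le C\rho^2$, and Lemma A2 yields $\operatorname{Var}\mathbb E[Z_q\mid\Pi]\le C\rho^2/(nb)$.

**Step 2: batch moments.** Put $p=b/n$ and $N_A=\sum_{i\ne j\in\mathcal B}A_{ij}^2$. A uniform batch contains $l$ specified inputs with probability at most $p^l$. Hence $\mathbb EN_A\le4b^2$. Grouping pairs of index pairs by their overlap gives
$$\mathbb EN_A^2\le p^4\|A\|^4+4p^3\sum_i\Big(\sum_jA_{ij}^2\Big)^2+2p^2\sum_{i,j}A_{ij}^4\le16b^2(b+\rho)^2.$$
Also $\|A_{\mathcal B}\|_{\rm op}\le\sqrt{N_A}+\rho$ and $\|\mathcal UB_{\mathcal B}\|^2\le N_B$. Lemma A1 and Cauchy–Schwarz now give
$$\mathbb E\big[\|\mathcal C_A\|_{\rm op}\|\mathcal UB_{\mathcal B}\|^2\big]\le C(\eta b^3+\eta\rho b^2+\zeta b^2).\tag{6}$$

On the full pool, $\|X\Lambda_jX^\top\|^2\le36\eta^2n^2$. Since $\eta\le\sqrt\zeta$,
$$\sum_i(x_i^\top\Lambda_jx_i)^2\le3\eta\rho\,\langle\Lambda_j,X^\top X\rangle\le18\rho\zeta n.$$
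An off-diagonal entry of $T_j$ requires three distinct inputs to lie in the batch, and a diagonal entry requires two. Therefore $\mathbb E\sum_{j\in\mathcal B}\|T_j\|^2\le36\eta^2b^3+18\rho\zeta b^2$, and
$$\mathbb E\|\mathcal C_A\|_{\rm HS}^2\le C(\eta^2b^3+\rho\zeta b^2+\zeta^2b^2).\tag{7}$$

**Step 3: noise variance.** Insert (6) and (7) in (4), using $\eta\rho\le\eta^2+\rho^2$ and $\zeta\le\rho\zeta\le\rho^2+\zeta^2$. Batches are independent given $\Pi$, so
$$\mathbb E\operatorname{Var}(Z_q\mid\Pi)\le\frac{C\big[(\eta+\eta^2)b^3+(\rho^2+\zeta^2)b^2\big]}{\beta\,b^2(b-3)^2}\le Cr_{\rm batch}.$$
Adding Step 1 proves (ii). □

### A.4 Normalization

We use a relative-error form of the argument in Anonymous (2026, Lemma A9). Let $e$ be the largest of
$$\frac{|Z_N-\Xi_N|}{\sqrt{\Xi_A\Xi_B}},\qquad\frac{|Z_A-\Xi_A|}{\Xi_A},\qquad\frac{|Z_B-\Xi_B|}{\Xi_B},$$
so that $\mathbb Ee^2\le V_b$. If $e\le1/2$, the raw ratio is within $2e/(1-e)\le4e$ of $R_0\in[-1,1]$, and clipping cannot increase this distance. If $e>1/2$, every score in $[-1,1]$ is within $2\le4e$ of $R_0$. This proves the first bound in (iii).

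When $e\le1/2$, the projected factor matrix has correlation $\widehat R_b$. Indeed, projection either leaves the matrix unchanged or produces a rank-one matrix whose off-diagonal entry has the sign of $Z_N$. Projection does not decrease the diagonal, so the ridge changes the correlation by at most $2\lambda/\min(\Xi_A,\Xi_B)$. Thus, for every value of $e$,
$$|\widehat R_b^+-R_0|\le4e+2\lambda/\min(\Xi_A,\Xi_B).$$
Squaring proves the second bound. □

All errors are at most $2$. Proposition 1 and (2) therefore give the upper bounds in Theorems 2 and 3.

## B LOWER BOUND FOR THE FULL POOL

From now on, $n$ exceeds a sufficiently large absolute constant, and constants in $O(\cdot)$ are absolute. Coordinate vectors are written $\delta_1,\delta_2,\dots$. It suffices to prove the lower bound for each term of a rate separately, truncated at one.

### B.1 Testing and U-centering

**Lemma A3.** *Suppose that two priors induce data laws at total variation distance at most $1/2$. Suppose also that, for some interval of length $\varepsilon$, each prior gives probability at least $0.9$ to instances in the class with $R_0$ on one side of the interval, the sides being opposite. Then every estimator based on these data has worst-case risk $\mathcal R\ge\varepsilon^2/30$.*

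*Proof.* Threshold the estimator at the midpoint of the interval. Each testing error is at most $0.1+4\mathcal R/\varepsilon^2$, and their sum is at least $1/2$. □

**Lemma A4.** *Let $z,z'$ be unit vectors with $|\mathbf 1^\top z|,|\mathbf 1^\top z'|\le5$ and $\|z\|_\infty\le3/\sqrt n$, and put $M=zz'^\top+z'z^\top$. If $P,Q$ lie in the span of at most four mutually orthogonal matrices of this form, then*
$$|\langle\mathcal UP,\mathcal UQ\rangle-\langle P,Q\rangle|\le C\|P\|\|Q\|/n.$$

*Proof.* We have $\|M\|\ge\sqrt2$, and (1) gives
$$\|M-\mathcal UM\|^2\le\|\operatorname{diag}M\|^2+\frac2{n-2}\|M\mathbf 1-\operatorname{diag}M\|^2\le C/n.$$
The quantity to be bounded equals $|\langle P-\mathcal UP,Q-\mathcal UQ\rangle|$. Apply Cauchy–Schwarz. □

### B.2 Proof of Theorem 2

**Step 1: the pools.** Put $k=\lfloor(n-1)/4\rfloor$, and choose disjoint sets $I_0,I_1\subset\{2,\dots,n\}$ of size $2k$. Let $u$ and $w$ be unit vectors supported on $I_0$ and $I_1$, respectively, with entries $\pm(2k)^{-1/2}$ summing to zero.

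The vector $u$ is fixed. The vector $w$ is either fixed or random. In the random case, we pair the elements of $I_1$, give the members of each pair opposite signs, and orient the pairs independently and uniformly. A unit vector $v\in\mathbb R^d$ is either fixed or uniform on $\{\pm d^{-1/2}\}^d$.

For the class $\mathcal P$ take $g=\delta_1$. For the class $\mathcal Q$ take $g=u$ and $\gamma=2$. Define
$$X=\big[\sqrt n\,u,\ (Lg+tw)v^\top\big]\in\mathbb R^{n\times(1+d)},$$
with $L$ and the single column $Y$ as follows.

| Case | $w$ | $v$ | $L^2$ | $Y$ | Term obtained |
|---|---|---|---|---|---|
| 1 | fixed | fixed | $\gamma n/8$ | $g+w$ | $\gamma\eta/n$ |
| 2 | random | fixed | $\gamma n/8$ | $u$ | $\gamma^2\eta^2/n$ |
| 3 | fixed | random | $0$ | $w$ | $\zeta/n^2$ |
| 4 | random | random | $0$ | $u$ | $\zeta^2/n^2$ |

The last $d$ columns of $X$ receive independent $N(0,\kappa/2)$ noise, and all other entries are noiseless. The replica mean is sufficient and has noise variance $\tau=\eta/2$.

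The null hypothesis is $t=0$, which is a single pool in each case. Put $k_*=k$ if $w$ is random and $k_*=1$ otherwise. Put $d_*=d$ if $v$ is random and $d_*=1$ otherwise. For the alternative, take the largest $t>0$ such that
$$t^2\le\tfrac12\tau\sqrt{k_*d_*},\qquad\omega:=\frac{\sqrt{2L^2t^2+t^4}}{n}\le\frac14.$$
Then $\omega^2\ge c\min\{1,x\}$, where in Cases 1–4 respectively
$$x=\gamma\eta/n,\qquad\gamma\eta/\sqrt n,\qquad\zeta/n^2,\qquad\zeta/n.\tag{8}$$

**Step 2: membership in the classes.** The matrices
$$M_0=uu^\top,\qquad M_1=(gw^\top+wg^\top)/\sqrt2,\qquad M_2=ww^\top$$
are orthonormal, and Lemma A4 applies to their span. Since $\mathcal U(\delta_1\delta_1^\top)=0$, we have $\mathcal UA=P+D$, where
$$P=c_g\,n\,\mathcal UM_0,\quad c_g\in\{1,5/4\},\qquad D=\mathcal U(\sqrt2Lt\,M_1+t^2M_2).$$
Thus $\mu_A\ge0.9$ under both hypotheses, which gives (N). Moreover,
$$\|HAH\|\le\|A\|\le n+\gamma n/8+n/4\le3\gamma n/4,$$
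which gives (D) for $X$. For every choice of $Y$, Lemma A4 gives $\|\mathcal UB\|/\|B\|\ge\sqrt3/2-O(1/n)$, so (D) holds for $Y$.

When $g=u$, both pools are centered. In that case $\|x_i\|^2\le5n/(8k)\le3\mu_A$ and $y_i^2\le1/(2k)\le3\mu_B$. Hence (R) holds with $\rho=3$.

**Step 3: indistinguishability.** For an independent copy $(w',v')$, the Gaussian mixture identity is
$$1+\chi^2=\mathbb E\exp\big(t^2\langle w,w'\rangle\langle v,v'\rangle/\tau\big).$$
A fixed overlap equals one. A random overlap is an average of $k$ or $d$ independent signs, and an average $S$ of $l$ signs satisfies $\mathbb Ee^{aS}\le e^{a^2/(2l)}$.

If neither vector is random, the display is at most $e^{1/2}$. If exactly one is random, it is at most $e^{1/8}$. If both are random, it is at most
$$\mathbb E\exp(k\langle w,w'\rangle^2/8)\le(3/4)^{-1/2},$$
where the last step uses $e^{y^2/2}=\mathbb Ee^{yZ}$ for a standard normal $Z$. In every case $\chi^2\le1$, so total variation is at most $1/2$.

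**Step 4: separation.** Lemma A4 gives $\|D\|/\|P+D\|\ge\omega/2$ and $\cos(P,D)=O(1/n)$. In Cases 2 and 4 the null score is one. Under the alternative,
$$1-R_0^2=\frac{\|D\|^2\,(1-\cos^2(P,D))}{\|P+D\|^2},\tag{9}$$
so $1-R_0\ge(1-R_0^2)/2\ge c\omega^2$.

In Cases 1 and 3, put $Q=\mathcal UB$. The triangle inequality gives
$$\cos(P+D,Q)-\cos(P,Q)\ge\frac{\|D\|}{\|P+D\|}\big[\cos(D,Q)-|\cos(P,Q)|\big].$$
We evaluate the bracket up to $O(1/n)$ by Lemma A4.

- If $Y=w$, it equals $1$.
- If $Y=\delta_1+w$, then $Q=\mathcal U(\sqrt2M_1+M_2)$, and it is at least $1/\sqrt3$.
- If $Y=u+w$, then $Q=\mathcal U(M_0+\sqrt2M_1+M_2)$ and $t^2\le n/4=L^2$. The bracket is
$$\frac{2L+t}{2\sqrt{2L^2+t^2}}-\frac12\ge\frac1{\sqrt2}-\frac12.$$

The separation in Cases 1 and 3 is therefore at least $c\omega$.

Lemma A3 gives risk at least $c\omega^2$ in Cases 1 and 3, and at least $c\omega^4$ in Cases 2 and 4. By (8), these are the four terms of $r_{\rm pool}$, each truncated at one. □

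## C LOWER BOUND FOR MINIBATCHES

The condition $\rho_0\le\rho\le\sqrt n$ makes $n$ as large as required. Theorem 2 already gives the term $(\eta+\eta^2)/n$ on $\mathcal Q$. It remains to obtain $\zeta^2/(nb)$ and $\rho^2/(nb)$.

### C.1 Gaussian mixtures with equal covariances

Write $\operatorname{Hel}^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. This quantity is subadditive over products, and $\operatorname{Hel}$ bounds total variation.

**Lemma A5.** *Consider two bounded, symmetric priors on a vector $\theta$, with equal covariance matrices. Suppose that, for some $\nu\le1/2$, independent copies from either prior satisfy*
$$\mathbb E\langle\theta,\theta'\rangle^{2l}\le(2l)!\,\nu^l\qquad(l\ge1).$$
*Then the two mixtures of $N(\theta,I)$ satisfy $\operatorname{Hel}^2\le C\nu^2$.*

*Proof.* Let $\ell_0,\ell_1$ be their likelihood ratios with respect to $N(0,I)$, and take norms and probabilities under that law. The degree-$l$ Hermite component of either ratio has squared norm $\mathbb E\langle\theta,\theta'\rangle^l/l!$. Odd components vanish, and the degree-two components agree. Thus
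$$\ell_j=1+f+r_j,\qquad\|f\|_2^2\le\nu,\qquad\|r_j\|_2^2\le2\nu^2.$$
Gaussian hypercontractivity gives $\|f\|_4\le3\|f\|_2$ for polynomials of degree two (Janson, 1997, Chapter 5). Hence
$$\mathbb P(\ell_0<1/2)\le\mathbb P(|f|>1/4)+\mathbb P(|r_0|>1/4)\le C\nu^2.$$
The quantity $(\sqrt{\ell_1}-\sqrt{\ell_0})^2$ is at most $2(\ell_1-\ell_0)^2$ when $\ell_0\ge1/2$, and is always at most $|\ell_1-\ell_0|$. Therefore
$$\operatorname{Hel}^2\le2\|r_1-r_0\|_2^2+\|r_1-r_0\|_2\,\mathbb P(\ell_0<1/2)^{1/2}\le C\nu^2.\qquad\square$$

### C.2 The term $\zeta^2/(nb)$

We compare a rank-one signal with a rank-two signal that has the same row norms. Keep $k,u,I_1,\tau$ and the noise law from B.2. Split $I_1$ into sets $J_1,J_2$ of size $k$, and let $\xi_i$ be independent uniform signs. For a small absolute $c_0\le1$, define $a>0$ by
$$a^2=c_0\min\{1,\zeta/\sqrt{nb}\}.$$
Take $Y=u$ and $X=[\sqrt n\,u,\ W]$, where the rows of $W$ vanish outside $I_1$. Under prior 0, row $i\in J_j$ of $W$ is $\sqrt a\,\xi_i\delta_j$. Under prior 1, every row $i\in I_1$ is $\sqrt a\,\xi_i\delta_1$. This construction uses $d\ge2$.

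**Separation.** Put $w_j=k^{-1/2}\sum_{i\in J_j}\xi_i\delta_i\in\mathbb R^n$. By Chebyshev's inequality, $|\mathbf 1^\top w_j|\le5$ for both $j$ with probability at least $0.92$. On this event Lemma A4 applies to the span of $uu^\top$, $w_1w_1^\top$, $w_2w_2^\top$, and $w_1w_2^\top+w_2w_1^\top$. It gives $\mu_A\ge0.9$. Since $\|x_i\|^2\le2.1$, the instance belongs to $\mathcal Q(\kappa,d,10)$.

Under the two priors, $WW^\top$ equals
$$ak(w_1w_1^\top+w_2w_2^\top)\qquad\text{and}\qquad ak(w_1+w_2)(w_1+w_2)^\top,$$
respectively. Set $x=2a^2k^2/n^2\le1/8$, and apply (9) with $P=n\,\mathcal U(uu^\top)$ and $D=\mathcal U(WW^\top)$. The respective values of $1-R_0^2$ are
$$(1+O(1/n))\frac{x}{1+x}\qquad\text{and}\qquad(1+O(1/n))\frac{2x}{1+2x}.$$
Both scores are positive, so they are separated by at least $ca^2$.

**Indistinguishability.** Condition on $\Pi$. In each batch, apply an independent Haar orthogonal matrix $O$ to the last $d$ coordinates of every observed row of $X$, in all replicas. The batch-local data do not change. It therefore suffices to compare the laws of the rotated observations.

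The rotated noise is again white Gaussian and is independent of the rotations and signs. The batches are independent under both priors. Within a batch, only the replica means of the at most $b$ rows in $I_1$ are informative. After division by $\sqrt\tau$, these follow a mixture of $N(\theta,I)$ with
$$\theta=\big(\sqrt{a/\tau}\,\xi_i\,O\delta_{j(i)}\big)_i.$$
Here $j(i)\in\{1,2\}$ is deterministic under each prior. Both laws of $\theta$ are bounded and symmetric, with covariance $aI/(\tau d)$.

For an independent copy $\theta'$, put $t_i=\langle O\delta_{j(i)},O'\delta_{j(i)}\rangle$. Each $t_i$ is distributed as one coordinate of a uniform unit vector, so $\mathbb Et_i^{2l}\le(2l-1)!!\,d^{-l}$. Even moments of a sum of weighted signs are bounded by the corresponding Gaussian moments. Together with Jensen's inequality, this gives
$$\mathbb E\langle\theta,\theta'\rangle^{2l}\le(a/\tau)^{2l}(2l-1)!!\;\mathbb E\Big(\sum_it_i^2\Big)^l\le\big((2l-1)!!\big)^2\nu^l\le(2l)!\,\nu^l,$$
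where
$$\nu=\frac{ba^2}{\tau^2d}=\frac{4ba^2}{\zeta}\le\frac{4c_0}{\sqrt\beta}.$$
By Lemma A5, the squared Hellinger distance over all batches is at most $C\beta\nu^2\le16Cc_0^2$. For small $c_0$, total variation is at most $1/2$ for every $\Pi$, and hence also jointly with $\Pi$. Lemma A3 gives risk at least $ca^4\ge c'\min\{1,\zeta^2/(nb)\}$. □

### C.3 The term $\rho^2/(nb)$

This term arises without noise. The construction uses paired clusters, as in the uniformity-testing lower bound of Paninski (2008).

**Step 1: the pools.** Form $G=\lfloor\rho^2/1024\rfloor$ disjoint groups of $q=\lfloor n/G\rfloor$ inputs, and set the remaining rows to zero. Then $q\ge1024$ and $Gq\ge n/2$. The choice of $\rho_0$ makes $G$ as large as required.

Give each grouped input a sign $\xi_i$. For $i$ in group $j$, put $y_i=\delta_j$ and $x_i=\delta_{(j,\xi_i)}$, where the $\delta_{(j,\pm)}$ are $2G$ orthonormal vectors. The number $M=G\binom q2$ of unordered within-group pairs satisfies
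$$\frac{n^2}{16G}\le M\le\frac{n^2}{2G}.$$
Define
$$z=\sum_{i\ne j}A_{ij}=M+\sum_{\text{within-group pairs }\{i,j\}}\xi_i\xi_j.$$
Each group contributes at least $-q/2$ to the last sum, so $z\in[M/2,2M]$.

**Step 2: the score determines $z$.** If a group has sign counts $n_++n_-=q$, direct expansion gives
$$\sum_\pm n_\pm(n_\pm-1)^2=\Big(\frac{3q}2-2\Big)\sum_\pm n_\pm(n_\pm-1)-(q-2)\binom q2.$$
Summing over groups and using (1), we get $\|\mathcal UA\|^2=\Phi(z)$ and $\|\mathcal UB\|^2=\Phi(2M)$, where
$$\Phi(z)=z-\frac{(3q-4)z-2(q-2)M}{n-2}+\frac{z^2}{(n-1)(n-2)}.$$
Similarly,
$$\langle\mathcal UA,\mathcal UB\rangle=c_1z,\qquad c_1=1-\frac{2(q-1)}{n-2}+\frac{2M}{(n-1)(n-2)}.$$
On $[M/2,2M]$, each of $\Phi(z)/z$, $\Phi'(z)$, and $c_1$ equals $1+O(1/G)$. In particular $\mu_A^2,\mu_B^2\ge1/(64G)$. Centered rows have squared norm at most $4$, and $\rho\ge32\sqrt G$, so every sign pattern satisfies (R).

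The score is $R_0=\varphi(z)=c_1z/\sqrt{\Phi(z)\Phi(2M)}$, and on this interval
$$\varphi'(z)=\frac{1+O(1/G)}{2\sqrt{2Mz}}\ge\frac1{5M}.$$
Take a batch-local estimator with worst-case risk $\mathcal R$, clip it to the range of $\varphi$, and invert $\varphi$. The resulting estimator $\widehat z$ satisfies, for every sign pattern,
$$\mathbb E(\widehat z-z)^2\le25M^2\mathcal R.\tag{10}$$

**Step 3: information within batches.** Under prior 0 the signs are independent and uniform. Under prior 1 they are independent with mean $\alpha$, where $\alpha^4=\beta/(15M)$. This is at most one because $M\ge n$. Then
$$\mathbb E_1z-\mathbb E_0z=\alpha^2M=\sqrt{\beta M/15},\qquad\operatorname{Var}_0z=M.$$

Call the intersection of a group and a batch a cell. Given $\Pi$, the data reveal only the signs in each cell up to a common flip of that cell. For a cell of size $l$, the likelihood ratio is $\sum_{|S|\text{ even}}\alpha^{|S|}\prod_{i\in S}\xi_i$, with $S$ ranging over subsets of the cell. Its second moment under prior 0 is
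$$\sum_{j\ge0}\binom l{2j}\alpha^{4j}\le\exp\Big(\binom l2\alpha^4\Big).$$
Thus $1+\chi^2\le\exp(\alpha^4M_\Pi)$, where $M_\Pi$ counts pairs in a common cell. Since $\mathbb EM_\Pi\le M/\beta$, Markov's inequality gives $M_\Pi\le3M/(2\beta)$ with probability at least $1/3$. For every such partition, $\chi^2\le e^{1/10}-1<1/9$.

**Step 4: the risk.** Fix such a partition, take all moments conditionally on it, and put $\varepsilon^2=\max_{j\in\{0,1\}}\mathbb E_j(\widehat z-z)^2$. The Cauchy–Schwarz argument of Chapman and Robbins (1951) gives
$$|\mathbb E_1\widehat z-\mathbb E_0\widehat z|\le\sqrt{\chi^2\operatorname{Var}_0\widehat z}\le\tfrac13(\sqrt M+\varepsilon).$$
Using $\beta\ge2$, we obtain
$$\sqrt{\beta M/15}\le2\varepsilon+\tfrac13(\sqrt M+\varepsilon)\le\tfrac73\varepsilon+\sqrt{\beta M/18}.$$
Hence $\varepsilon^2\ge c\beta M$. Sum the two conditional risks, average over $\Pi$, and apply (10). This yields
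$$\mathcal R\ge\frac{c\beta}{M}\ge\frac{2cG}{nb}\ge\frac{c'\rho^2}{nb}.$$
Together with C.2 and Theorem 2, this proves the lower bound in Theorem 3. □
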